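\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,mathtools}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\longthmtitle}[1]{\mbox{}\emph{(#1):}}
\newcommand{\ddt}{\tfrac{d}{dt}}
\DeclareMathOperator{\load}{load}

\begin{document}

\title{\LARGE\bf The Memory Cost of Output-Feedback Safety\\ for Stable Linear Plants with Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much a safety filter must remember when disturbances and sensor noise are persistent and bounded. The plant is known, stable, linear, time-invariant, and initially at rest. It has an unconstrained input and a two-sided affine constraint. Let $\rho^*$ be the best safety margin under causal output feedback, and let $2^{J-1}<\kappa<2^J$ for an integer $J\ge1$. We prove that the worst-case memory of a deterministic functional observer with margin $\kappa\rho^*$ is $Q^{1/J+o(1)}$ bits. Here $Q$ bounds the quality factor of the plant, and a common bound on its dimension, coefficients, dynamic range, and log time constant lies between a multiple of $\log Q$ and $Q^{o(1)}$. Together with a plant model and a low-pass filter, the observer implements a high-order control barrier function filter with arbitrary gains. The lower bound also holds for all nonlinear controllers. Linear observers need order $Q^{1-o(1)}$ in the worst case for every fixed $\kappa$. For $n$-state plants whose common bound is $n^2$, the best factor attainable with polynomial memory is $\sqrt n$, up to logarithms.
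\end{abstract}

\section{Introduction}

A safety filter alters a nominal input so that a state constraint is never violated. Control barrier functions (CBFs) and their high-order versions (HOCBFs) reduce this task to a quadratic program whose data depend on the state \cite{Ames,XiaoBelta}. When the state is not measured, the filter acts on what it has retained from past measurements, and it keeps a margin from the boundary to cover the rest. Mousavi, Mestres, and Ames \cite{MMA} asked which state information such a filter needs. For noise-free linear plants, they showed that one scalar functional per constraint is enough. Under a detectability condition, an observer of order at most the state dimension $n$ then drives the margin to zero. With persistent noise, the margin generally has a positive floor. How much must a safety filter remember to come within a given factor of that floor?

Most output-feedback CBF designs start from a given estimator or error bound and tighten the constraint accordingly \cite{Dean,WangXu,Agrawal,Menner}. Detectability also governs whether a lossy representation of the state admits a finite margin \cite{Mootz}. The theory of minimum-order functional observers \cite{Luenberger,Fernando} does count states, but it asks for convergence without noise. None of these results compares the margin of a small observer with the best possible margin.

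The best margin is understood when memory is free. Set-valued observers attain it by storing all states consistent with the data \cite{Schweppe,Bertsekas,Shamma}. A linear estimator is optimal for a scalar functional, and any consistent state is optimal within a factor of two \cite{Micchelli,Milanese}. Exactly optimal linear $\ell^1$ controllers can have high order \cite{Diaz}, but this leaves open what nonlinear or approximately optimal designs can do. Data-rate theorems \cite{Nair} bound communication rather than storage.

Our methods draw on data streams and convex geometry. Hierarchical compression is due to Bentley and Saxe \cite{Bentley}. It gives a constant loss per level in clustering \cite{Guha}, and a related cascade is used to enclose reachable sets \cite{Kuhn}. Space lower bounds are known for geometric streaming problems in which the matrix itself arrives in the stream \cite{Woodruff}. Here the observer knows a single time-invariant model in advance, so the difficulty has to come from the noise alone.

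We answer the question for stable linear time-invariant plants that start at rest and have unconstrained inputs. The answer depends on a size parameter $K$ and on the \emph{quality factor} $Q$, which measures how many cycles the plant rings. First, we show that an observer of the constrained quantity yields an HOCBF filter with essentially the same margin for every choice of gains. Second, we determine the worst-case memory needed to come within a factor $\kappa$ of the best margin. For $c\log Q\le K\le Q^{o(1)}$, with $c=c(\kappa)$, it is as follows, up to factors $Q^{o(1)}$ (Theorem~\ref{thm:main}):
\[
\begin{array}{c|cccc}
\kappa&(1,2)&(2,4)&(4,8)&(2^{J-1},2^J)\\ \hline
\text{bits, any observer}&Q&Q^{1/2}&Q^{1/3}&Q^{1/J}\\
\text{order, linear observer}&Q&Q&Q&Q
\end{array}
\]
The lower bounds on bits also apply to every deterministic causal controller. They hold on plants with $O(\log Q)$ states whose constraint is HOCBF-observable, the most favorable case in \cite{MMA}. Thus, one constraint can require memory exponential in the dimension of the full state. Third, we determine the dependence on dimension. For $\kappa\ge4$ and $K=n^2$, the logarithm of the worst-case memory is $n/\kappa^2$, up to logarithmic factors and terms (Theorem~\ref{thm:dimension}).

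\section{Problem Formulation}

This section defines the safety margin, the memory of an observer, and the class of plants.

\emph{Notation:} We write $\|\cdot\|$ for the Euclidean or spectral norm, $|\cdot|$ for the maximum norm, and $\mathbb B$ for the Euclidean unit ball. For a set $\mathcal X$, the set of all differences of its elements is $\mathcal X-\mathcal X$. The letter $c$ denotes positive constants that may change from line to line. They are absolute unless a dependence is stated.

\subsection{Plant and Safety Margin}

Consider
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+Gw,\quad y=Cx+v,\quad x(0)=0,
\end{equation}
with $x\in\mathbb R^n$, $y\in\mathbb R^q$, and $A$ Hurwitz. The signals $w$ and $v$ are measurable and satisfy $|w(t)|,|v(t)|\le1$ for all $t$. The constraint is
\begin{equation}\label{eq:corridor}
|f^\top x|\le d.
\end{equation}
It has relative degree $r$, so $f^\top A^kB=0$ for $k<r-1$ and $D:=f^\top A^{r-1}B\ne0$. A \emph{controller} is a causal map $y\mapsto u$. It is \emph{safe} if closed-loop solutions exist for all admissible $w,v$ and every solution satisfies \eqref{eq:corridor}.

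Write $x=x_u+\xi$, where $\dot x_u=Ax_u+Bu$ and $x_u(0)=0$. The part $x_u$ is known. The unknown part satisfies
\begin{equation}\label{eq:response}
\dot\xi=A\xi+Gw,\qquad \tilde y:=y-Cx_u=C\xi+v.
\end{equation}
A \emph{response} is a solution $\xi$ with admissible $w$ that starts from rest at a finite time. All signals are extended by zero before their start. An \emph{observer} is a causal map from $\tilde y$ to a measurable estimate $\hat\zeta$ of $\zeta:=f^\top\xi$. Its \emph{margin} is the supremum of $|\hat\zeta(t)-\zeta(t)|$ over $t,w,v$. Define
\begin{equation}\label{eq:rho}
\rho^*:=\sup\{f^\top\xi(t):\ |C\xi(s)|\le1\text{ for all }s\le t\},
\end{equation}
where the supremum is over all responses and times.

\subsection{Memory and Plant Class}

All causal maps are deterministic and are defined on all locally bounded measurable inputs.

\begin{definition}\longthmtitle{Memory and order}
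Two inputs on $[0,t)$ are \emph{equivalent at $t$} for a causal map if every common continuation gives the same output on $[t,\infty)$. The map has \emph{memory} at most $M$ if there are at most $2^M$ equivalence classes at every $t$. A linear causal map has \emph{order} at most $\nu$ if, for every $t$, the outputs on $[t,\infty)$ caused by inputs supported in $[0,t)$ span a space of dimension at most $\nu$.
\end{definition}

A digital device with an $M$-bit state has memory at most $M$, whatever its sampling period. A linear system with $\nu$ states has order at most $\nu$, even with time-varying coefficients or resets. The definition counts only the information retained about the measurements. The clock, precomputed tables, and the computation within an update are free.

\begin{definition}\longthmtitle{Plant class}
For $K\ge2$ and $Q\ge1$, the class $\mathcal P(K,Q)$ consists of the plants satisfying:
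\begin{itemize}
\item[(A1)] $n$, $q$, $\|A\|$, $\|C\|$, and $\|f\|$ are at most $K$; $\|Gw\|\le K$ for $|w|\le1$; every response has $\|\xi(t)\|\le K$; and $\rho^*\ge1$.
\item[(A2)] $\|e^{At}\|\le K\exp(-2^{-K}t)$ for $t\ge0$.
\item[(A3)] $\int_0^\infty\|Ae^{At}\|\,dt\le Q$.
\end{itemize}
\end{definition}

The condition $\rho^*\ge1$ fixes the scale of $f$. Condition (A2) allows time constants as large as $2^K$. For a single mode in normal coordinates, the integral in (A3) is the reciprocal of the damping ratio. By (A1), every response satisfies
\begin{equation}\label{eq:lip}
\|\dot\xi\|\le2K^2.
\end{equation}

\begin{problem}
For $\kappa>1$, let $M_\kappa$ be the least memory of an observer with margin at most $\kappa\rho^*$. Determine the worst case of $M_\kappa$ in terms of $Q$ and of $n$, and relate it to safe output feedback.
\end{problem}

\section{Safe Filtering from a Scalar Estimate}

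This section shows that observer margins are safety margins.

Choose any gains $\alpha_1,\dots,\alpha_r>0$, and put $\phi(s):=\prod_j(s+\alpha_j)$. Given an observer and $\tau_0>0$, let $\pi$ solve $(1+\tau_0\ddt)^r\pi=\hat\zeta$ from rest. Set
\[
\hat z:=f^\top\phi(A)x_u+\phi(\ddt)\pi .
\]
The last term is a linear combination of $\hat\zeta$ and the $r$ states of the low-pass filter. Consider the safety filter
\begin{equation}\label{eq:filter}
\min_u\ \|u-u_{\rm nom}\|^2\quad\text{s.t.}\quad|\hat z+Du|\le\phi(0)(d-\rho').
\end{equation}
Here $u_{\rm nom}(y,t)$ is uniformly Lipschitz in $y$, and measurable and locally bounded in $t$.

\begin{proposition}\longthmtitle{Observer margins and safety}\label{prop:safe}
Assume (A1). No observer has margin below $\rho^*$, and no controller is safe for $d<\rho^*$. If an observer has margin $\rho$ and $\rho':=\rho+2K^3r\tau_0$, then \eqref{eq:filter} is feasible and safe for every $d\ge\rho'$.
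\end{proposition}

\begin{proof}
Let $\xi$ be as in \eqref{eq:rho}. The responses $\pm\xi$ with $v=\mp C\xi$ both give $\tilde y=0$ up to time $t$. They therefore produce the same estimate. Adding either one to the noise-free closed-loop solution also leaves $y$ and $u$ unchanged. This proves both lower bounds.

The impulse response of the low-pass filter is a probability density with mean $r\tau_0$. Hence \eqref{eq:lip} gives $|\pi-\zeta|\le\rho'$. The program is feasible because $D\neq0$. Its solution is Lipschitz in $(\hat z,u_{\rm nom})$, and $\hat\zeta$ does not depend on $u$, so the loop is well posed.

For either sign, put $\psi_0:=d-\rho'\pm(f^\top x_u+\pi)$ and $\psi_j:=\dot\psi_{j-1}+\alpha_j\psi_{j-1}$. The constraint in \eqref{eq:filter} gives $\psi_r\ge0$. Also, $\psi_j(0)=\alpha_1\cdots\alpha_j(d-\rho')\ge0$ for $j<r$. Descending induction gives $\psi_0\ge0$. Thus $|f^\top x|\le|f^\top x_u+\pi|+\rho'\le d$.
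\end{proof}

Besides the observer, the filter uses only the $n+r$ continuous states that generate $x_u$ and $\pi$. Theorem~\ref{thm:upper} below provides margins arbitrarily close to $\rho^*$. Therefore, $\rho^*$ is the infimum of all $d$ for which a safe controller exists.

\section{Finite-Memory Functional Observers}

This section constructs two observers. The memory of the first is governed by $Q$, and that of the second by $n$.

\subsection{Averaging Old Measurements}

Fix a plant in $\mathcal P(K,Q)$ and $\varepsilon\in(0,1]$. Set
\begin{gather*}
\Delta:=\frac{\varepsilon}{2K^3},\quad \Phi:=e^{A\Delta},\quad S:=\frac{2^{K+1}K}{\Delta},\\
I:=\Big\lceil\log_2\frac{2K^2S}{\varepsilon}\Big\rceil,\quad
\vartheta:=\frac K{2^I},\quad H:=\frac{4K^4(1+Q)}{\varepsilon^2}.
\end{gather*}
Then $\|\Phi\|\le2$, $\sum_{k\ge0}\|\Phi^k\|\le S$, and $I\le c(\varepsilon)K$. Let $\mathcal W$ be the set of increments $\int_0^\Delta e^{A(\Delta-s)}Gw(s)\,ds$ over admissible $w$. It is compact, convex, and symmetric.

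Partition an integer interval $(k_0,k_1]$ into intervals $(a,b]$, called \emph{cells}. A sequence $\eta_{k_0},\dots,\eta_{k_1}$ is \emph{quiet} for this partition if
\[
\eta_{k+1}-\Phi\eta_k\in\mathcal W+\vartheta\mathbb B,\qquad\|\eta_k\|\le K,
\]
and the mean of $C\eta_k$ over each cell has maximum norm at most one. Quiet sequences form a compact convex symmetric set. Joining two quiet sequences at a common endpoint gives a quiet sequence. The partition is \emph{graded} if $k_1-k_0\ge2^I$ and every cell with $b-a>1$ satisfies $b-a\le(k_1-b)/H$.

The next lemma shows that measurements may be averaged over a fraction $1/H$ of their age at almost no cost.

\begin{lemma}\longthmtitle{Graded averaging}\label{lem:quiet}
Every quiet sequence for a graded partition satisfies $|f^\top\eta_{k_1}|\le(1+7\varepsilon)\rho^*$.
\end{lemma}

\begin{proof}
Shift time so that $(k_0,k_1]=(-\ell,0]$, and put $\gamma_k:=1+k/\ell$. Then
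\[
\gamma_{k+1}\eta_{k+1}-\Phi\gamma_k\eta_k
=\gamma_k(\eta_{k+1}-\Phi\eta_k)+\eta_{k+1}/\ell,
\]
which lies in $\mathcal W+2\vartheta\mathbb B$. Since $\gamma_{-\ell}=0$, there is a response $\xi$, starting at $-\ell\Delta$, with
\[
\|\xi(k\Delta)-\gamma_k\eta_k\|\le2\vartheta S\le\varepsilon/K.
\]
By \eqref{eq:lip}, $|C\xi(t)-\gamma_kC\eta_k|\le2\varepsilon$ on $((k-1)\Delta,k\Delta]$.

Identify the cell $(a,b]$ with $(a\Delta,b\Delta]$. On a one-step cell, $|C\xi|\le1+2\varepsilon$. On a longer cell, $\gamma_k$ varies by at most $1/H$, so the mean of $C\xi$ has norm at most $1+2\varepsilon+K^2/H\le1+3\varepsilon$.

Let $\sigma:=\varepsilon/(K^2(1+Q))$, and define
\[
\bar\xi(t):=\frac1\sigma\int_1^{1+\sigma}\xi(\mu t)\,d\mu,\qquad t\le0.
\]
For $t<0$, this is the mean of $\xi$ over $[(1+\sigma)t,t]$. A longer cell that meets this interval has length at most $2|t|/H$, and at most two such cells are covered only in part. These two occupy a fraction at most $4/(H\sigma)=\varepsilon/K^2$ of the interval. Since $|C\xi|\le K^2$, we get $|C\bar\xi|\le1+4\varepsilon$. By continuity, this also holds at $t=0$.

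It remains to replace $\bar\xi$ by a response. Let $w$ generate $\xi$. The function $\xi_\mu(t):=\xi(\mu t)$ satisfies
\[
\dot\xi_\mu=A\xi_\mu+Gw(\mu t)+(1-\mu^{-1})\dot\xi_\mu .
\]
Integration by parts shows that it differs from the response to $w(\mu\,\cdot)$ by
\[
(1-\mu^{-1})\Big(\xi_\mu(t)+\int_{-\infty}^tAe^{A(t-s)}\xi_\mu(s)\,ds\Big).
\]
By (A3), this has norm at most $\sigma(1+Q)K=\varepsilon/K$. Averaging over $\mu$ gives a response $\xi^\circ$ with $\|\xi^\circ-\bar\xi\|\le\varepsilon/K$ for $t\le0$. Thus $|C\xi^\circ|\le1+5\varepsilon$ there. Applying \eqref{eq:rho} to $\pm\xi^\circ/(1+5\varepsilon)$ gives $|f^\top\xi^\circ(0)|\le(1+5\varepsilon)\rho^*$. The claim follows from $\|\eta_0-\xi^\circ(0)\|\le2\varepsilon/K$ and $\rho^*\ge1$.
\end{proof}

\subsection{A Hierarchical Observer}

The observer replaces a stretch of data by one consistent pair of initial and final states. Each replacement doubles the uncertainty.

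\begin{theorem}\longthmtitle{Hierarchical observer}\label{thm:upper}
Let $J\ge1$ be an integer and $\kappa>2^{J-1}$. Every plant in $\mathcal P(K,Q)$ satisfies $M_\kappa\le c(J,\kappa)K^7Q^{1/J}$.
\end{theorem}

\begin{proof}
Let $N:=\lceil H^{1/J}\rceil$. For $0\le i<I$ and $0\le j<J$, an \emph{$(i,j)$-block} is an interval $(a,b]$ between consecutive multiples of $2^iN^j$. Its cells are the $(i,0)$-blocks inside it. Let $\mathcal R_{ij}\subset\mathbb R^{2n}$ be the set of endpoint pairs $(\eta_a,\eta_b)$ of quiet sequences on such a block. This set does not depend on the position of the block. It contains $(\vartheta/3)\mathbb B$, as one sees by setting all intermediate terms to zero.

\emph{Records.} When a block ends, the observer creates a \emph{record}. This is a finite description of a set $\mathcal X$ such that
\begin{equation}\label{eq:record}
(\xi(a\Delta),\xi(b\Delta))\in\mathcal X,\qquad
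\mathcal X-\mathcal X\subseteq2\lambda_j\mathcal R_{ij},
\end{equation}
where $\lambda_j:=2^j(1+2\varepsilon)-\varepsilon$.

For $j=0$, round the samples $\tilde y(k\Delta)$, $k\in(a,b]$, to multiples of $\varepsilon$, and store their sum. Let $\mathcal X$ consist of the endpoint pairs of all sequences with $x_{k+1}-\Phi x_k\in\mathcal W$ and $\|x_k\|\le K$ whose mean output is within $1+\varepsilon$ of the stored mean. The true sequence is one of them. The difference of two of them, divided by $2\lambda_0=2(1+\varepsilon)$, is quiet. Hence \eqref{eq:record} holds.

An $(i,j+1)$-block consists of $N$ blocks of type $(i,j)$, with sets $\mathcal X_1,\dots,\mathcal X_N$. Their \emph{composition} $\mathcal X^\circ$ is the set of pairs $(x_0,x_N)$ joined by a chain with $(x_{l-1},x_l)\in\mathcal X_l$. It contains the true pair. Joining quiet sequences shows that $\mathcal X^\circ-\mathcal X^\circ\subseteq2\lambda_j\mathcal R_{i,j+1}$. By a fixed rule, choose a point of $\mathcal X^\circ$ of norm at most $2K$; the true pair shows that one exists. Round it with error at most $\varepsilon\vartheta/3$, and store the result $\hat p$. Since $\lambda_{j+1}=2\lambda_j+\varepsilon$, the set $\mathcal X:=\hat p+\lambda_{j+1}\mathcal R_{i,j+1}$ satisfies \eqref{eq:record}.

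The observer keeps the latest $2N+2$ records of each type and one running sum for each $i$. Samples at negative times are zero. If a sample is out of range or a required set is empty, the observer enters a fixed absorbing state. This never happens for admissible signals.

\emph{Output.} At step $k$, put $\ell_i:=2^iN^{J-1}$. For $1\le i\le I$, let $k_i$ be the largest multiple of $\ell_i$ not exceeding $k-N\ell_i$. Each interval $(k_{i+1},k_i]$ is a union of $(i,J-1)$-blocks. The interval $(k_1,k]$ is a union of $(0,J-1)$-blocks followed by fewer than $N$ of the latest blocks of each type $(0,J-2),\dots,(0,0)$. All these records are still stored, because $k-k_{i+1}<(2N+2)\ell_i$ for $0\le i<I$.

The cells of these blocks form a graded partition of $(k_I,k]$. Indeed, $k-k_I\ge2^I$, and the cells in $(k_1,k]$ are single steps. The cells in $(k_{i+1},k_i]$ have length $2^i$, while $k-k_i\ge2^iN^J\ge2^iH$.

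Compose the records of these blocks. The composition contains the true endpoint pair. Any two of its elements differ by $2\lambda_{J-1}$ times the endpoint pair of a quiet sequence. By Lemma~\ref{lem:quiet}, the values of $f^\top x$ at its right endpoints have diameter at most $2\lambda_{J-1}(1+7\varepsilon)\rho^*$. Output the midpoint of their range, and hold it until the next sample. Holding adds at most $\varepsilon$ to the error, by \eqref{eq:lip}. The margin is therefore at most $2^{J-1}(1+24\varepsilon)\rho^*$. This is at most $\kappa\rho^*$ for small $\varepsilon$.

\emph{Memory.} There are $IJ(2N+2)+I$ stored vectors. Each has at most $2K$ entries of $c(\varepsilon)K$ bits. Since $N\le c(\varepsilon)K^4Q^{1/J}$, the bound follows.
\end{proof}

The records do not depend on $f$. One memory therefore serves every functional that satisfies (A1), each within the factor $\kappa$ of its own best margin.

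Real modes are the ones that HOCBF gains can cancel in \cite{MMA}. They are also inexpensive under noise.

\begin{corollary}\longthmtitle{Real modes}\label{cor:real}
If (A1) and (A2) hold and $A$ has real spectrum, then $M_\kappa\le c(\kappa)K^{11}$ for every $\kappa>1$.
\end{corollary}

\begin{proof}
Each entry of $Ae^{At}$ is an exponential polynomial of order at most $n$ with real exponents. It vanishes identically or has at most $n-1$ zeros. Each entry of $e^{At}$ thus has total variation at most $2nK$, so (A3) holds with $Q=2K^4$. Apply Theorem~\ref{thm:upper} with $J=1$.
\end{proof}

\subsection{A Bank of Scalar Estimators}

The second observer stores linear estimates of many functionals of each endpoint pair. The choice of functionals follows Barvinok's tensor-power method \cite{Barvinok}. We use the following consequence of John's theorem \cite{John}. A compact set spanning an $E$-dimensional space contains at most $E^2$ points on which every linear functional attains at least $E^{-1/2}$ times its largest modulus on the set.

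\begin{proposition}\longthmtitle{Observer bank}\label{prop:bank}
Under (A1) and (A2), every $\kappa\ge4$ satisfies
\begin{equation}\label{eq:bank}
M_\kappa\le cK^2\exp\big(c(1+n/\kappa^2)\log\kappa\big).
\end{equation}
\end{proposition}

\begin{proof}
Take $\varepsilon=1/48$ and $\beta=3\kappa/4$. Use the dyadic blocks of lengths $2^i$, $0\le i\le I$, now with one-step cells. Fix $i$, and let $\mathcal R$ be the convex body of endpoint pairs of quiet sequences on such a block.

Let $l:=\lceil4en/\beta^2\rceil$. The tensors $g^{\otimes l}$, with $g$ in the polar body of $\mathcal R$, span a space of dimension at most
\[
\binom{2n+l-1}{l}\le(e+2en/l)^l\le\beta^{2l}.
\]
Apply John's theorem to these tensors and to the functionals $g^{\otimes l}\mapsto(g^\top p)^l$. We obtain a set $\mathcal G$ of at most $\beta^{4l}$ vectors such that
\[
\mathcal R\subseteq\{p:|g^\top p|\le1\text{ for all }g\in\mathcal G\}\subseteq\beta\mathcal R.
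\]

Each $g\in\mathcal G$ has a linear estimate with error at most one, by Smolyak's argument \cite{Micchelli}, which we recall. Consider sequences on the block with $x_{k+1}-\Phi x_k\in\mathcal W$ and $\|x_k\|\le K$. Let $p$ be the endpoint pair and $Y=(Cx_k+v_k)_k$ the sample vector, where $|v_k|\le1$. The supremum of $g^\top p$ given $Y$ is concave in $Y$, finite near zero, and at most one at zero. A supergradient $\lambda$ at zero gives $g^\top p\le1+\lambda^\top Y$. By symmetry, $|g^\top p-\lambda^\top Y|\le1$. Taking $x_k=0$ shows that the entries of $\lambda$ have absolute sum at most one. The sum $\lambda^\top Y$ can thus be accumulated with total rounding error at most $\varepsilon$ in a register of $cK$ bits.

A record consists of these estimates. It describes the set $\mathcal X$ of pairs that agree with all of them within $1+\varepsilon$. This set contains the true pair, and $\mathcal X-\mathcal X\subseteq2(1+\varepsilon)\beta\mathcal R$.

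For each $i$, keep the running record and the latest finished one. At step $k$, take the finished record of length $2^I$, followed by those of the lengths $2^i<2^I$ that occur in the binary expansion of $k$. Their blocks tile an interval ending at $k$, and their cells form a graded partition. Form the output as in Theorem~\ref{thm:upper}. The margin is at most $\beta(1+16\varepsilon)\rho^*=\kappa\rho^*$, and the memory is at most $cK^2\beta^{4l}$.
\end{proof}

\section{Memory Lower Bounds}

This section constructs a time-invariant plant on which each doubling in Theorem~\ref{thm:upper} is unavoidable. Fix an integer $J\ge1$ and numbers $0<\delta\le2^{-J-5}$ and $T\ge1/\delta$.

\subsection{A Plant of Lightly Damped Oscillators}

\begin{lemma}\longthmtitle{A nearly orthogonal orbit}\label{lem:orbit}
There are $m\le c\delta^{-2}\log T$ distinct frequencies $\omega_l\in(0,4\delta^{-2}]$ such that $g(t):=m^{-1}\sum_l\cos\omega_lt$ satisfies $|g(t)|\le\delta$ for $\delta\le|t|\le T$.
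\end{lemma}

\begin{proof}
Choose the frequencies independently and uniformly. They are almost surely distinct. For $t\ge\delta$, the mean of $g(t)$ has modulus at most $\delta/4$. By Hoeffding's inequality, $g(t)$ differs from its mean by more than $\delta/2$ with probability at most $2e^{-m\delta^2/8}$. A grid of spacing $\delta^3/16$ in $[\delta,T]$ has at most $17T^4$ points, and $g$ changes by at most $\delta/4$ over one spacing. A union bound proves the claim for $m=\lceil8\delta^{-2}\log(35T^4)\rceil$.
\end{proof}

Let $\Omega$ be block diagonal with blocks $\omega_l\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Put $a_0:=m^{-1/2}(1,0,\dots,1,0)^\top$ and $a(t):=e^{-\Omega t}a_0$. These are unit vectors, and $a(t)^\top a(s)=g(t-s)$. With absolute constants $c_0$ and then $c_1$ chosen large, set
\begin{equation}\label{eq:N}
\begin{gathered}
R:=c_0/\delta,\qquad \Lambda:=\lceil c_1\delta^{-4}\log T\rceil,\\
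N:=\Big\lfloor\tfrac12\big(T/(2\Lambda^2)\big)^{1/J}\Big\rfloor .
\end{gathered}
\end{equation}
Assume $N\ge1$. Define $L_j:=(2N)^j$ and
\[
T_j:=L_j\ \ (j<J),\qquad \tau:=\Lambda L_J,\qquad T_J:=\Lambda^2L_J.
\]
Then $2T_J\le T$. The plant has states $X_j,Y_j\in\mathbb R^{2m}$, for $0\le j\le J$, and $p\in\mathbb R$:
\begin{equation}\label{eq:hard}
\begin{aligned}
\dot X_j&=\Omega X_j+(Y_j-X_j)/T_j,\\
\dot Y_j&=\Omega Y_j+(Rw_j-Y_j)/T_j,\qquad \dot p=-p+u,\\
y_j&=\Lambda(Y_j-2X_j)+v_j\qquad(j<J),\\
y_J&=a_0^\top(X_0+\dots+X_J)+v_J,\\
f^\top x&=p+a_0^\top e^{-\Omega\tau}X_J .
\end{aligned}
\end{equation}
The input does not affect $y$, so $\tilde y=y$. In the rotating coordinates $\theta_j:=e^{-\Omega t}X_j$,
\begin{equation}\label{eq:rot}
\begin{aligned}
(T_j\ddt+1)^2\theta_j&=Re^{-\Omega t}w_j,\\
y_j&=\Lambda e^{\Omega t}(T_j\dot\theta_j-\theta_j)+v_j\quad(j<J),\\
y_J&=a(t)^\top(\theta_0+\dots+\theta_J)+v_J,\\
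\zeta(t)&=a(t-\tau)^\top\theta_J(t).
\end{aligned}
\end{equation}
In particular, smooth functions $\theta_j$ starting from rest define a response whenever
\begin{equation}\label{eq:admissible}
\|(T_j\ddt+1)^2\theta_j\|\le R\qquad\text{for all }j.
\end{equation}

The vectors $\theta_0,\dots,\theta_{J-1}$ mask $\theta_J$ in the sensor $y_J$. Each mask has its own sensor, which has a right-half-plane zero. That sensor reveals the mask accurately, but only after a delay.

\begin{lemma}\longthmtitle{Properties of the plant}\label{lem:plant}
The plant \eqref{eq:hard} has $n\le cJ\delta^{-2}\log T$ states, belongs to $\mathcal P(c\Lambda,12\delta^{-2}T)$, and satisfies $1\le\rho^*\le1+\delta$. Its unobservable subspace is the $p$-axis.
\end{lemma}

\begin{proof}
Every response has $\|X_j\|,\|Y_j\|\le Z:=R\sqrt{2m}$. Suppose $|C\xi|\le1$ up to time $t$. For $j<J$, we then have $\|T_j\dot\theta_j-\theta_j\|\le\sqrt{2m}/\Lambda$. Solving this equation backward from $t$ gives
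\[
\|\theta_j(t-\tau)\|\le Ze^{-\tau/T_j}+\sqrt{2m}/\Lambda\le2Z/\Lambda.
\]
Also, $\|\theta_J(t)-\theta_J(t-\tau)\|\le2Z\tau/T_J=2Z/\Lambda$. The bound on the last output at time $t-\tau$ now gives $|\zeta(t)|\le1+4JZ/\Lambda$. Since $JZ\le c\delta^{-3}\sqrt{\log T}$, this is at most $1+\delta$ for large $c_1$.

For the lower bound, fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put $\bar\chi_j(t):=1-\chi(t/T_j)$. Take $\theta_J=\bar\chi_J\,a(T_J)$ and all other $\theta_j$ zero. This satisfies \eqref{eq:admissible}, has $|C\xi|\le1$, and gives $\zeta(T_J+\tau)=1$.

Next, $n=4m(J+1)+1$, $q\le n$, $\|A\|\le6\delta^{-2}$, and $\|f\|=\sqrt2$. The quantities $\|C\|$, $\|Gw\|$, and $\|\xi\|$ are at most $c\Lambda$. The $j$th block of $e^{At}$ has norm at most $(1+t/T_j)e^{-t/T_j}$, so $\|e^{At}\|\le2e^{-t/T}$. These bounds give (A1)--(A3).

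Finally, let $w=v=0$ and $y\equiv0$, with an arbitrary initial state. For $j<J$, the first two lines of \eqref{eq:rot} force $\theta_j=0$. Then $a(t)^\top\theta_J(t)\equiv0$, where $e^{t/T_J}\theta_J(t)$ is affine in $t$. The frequencies are distinct and positive, so $\theta_J=0$.
\end{proof}

The constraint has relative degree one, and the only hidden mode is $-1$. By \cite[Cor.~6 and Thm.~7]{MMA}, the constraint is HOCBF-observable. Without noise, an observer of order below $n$ estimates its HOCBF functional for the gain $\alpha_1=1$ at any rate.

\subsection{Doubling an Ambiguity}

The \emph{level-$J$ block} is the time interval $[T_J,T_J+L_J)$. Divide each level-$(j+1)$ block into $2N$ half-open intervals of length $L_j$. These are, alternately, a \emph{level-$j$ block} and the \emph{window} of that block. The midpoints of the level-$0$ blocks are called \emph{sites}.

A \emph{mark} of a level-$j$ block, $j<J$, is a pair $(s,\sigma)$, where $s$ is a site in the block and $\sigma=\pm1$. Let $b$ be the right end of the block and $\gamma:=(1+12\cdot2^J\delta)^{-1}$. The \emph{pulse} of the mark is
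\begin{equation}\label{eq:pulse}
P(t):=\gamma\sigma2^je^{(t-s)/T_j}\,\chi\big((t-b)/T_j\big)\,a(s).
\end{equation}
The \emph{signal} of the mark is $\Lambda e^{\Omega t}(T_j\dot P-P)$ in the channel $y_j$ and zero in the other channels. The signal vanishes outside the window of the block. A mark can therefore be chosen after its block has been observed.

A \emph{marking} $\Sigma$ of a block assigns a mark to every block strictly inside it. Its signal is the sum of the signals of these marks, and is supported in the block. The function $\load(\Sigma)$ assigns to each site $s$ the sum of $\sigma2^j$ over the marks with site $s$, where $j$ is the level of the marked block. Let $\mathbf 1_s$ be the indicator of the site $s$.

\begin{lemma}\longthmtitle{Doubling}\label{lem:double}
Consider a causal map with memory less than $N$. For every level-$j$ block and every input before its start, there are a site $s$ in the block and markings $\Sigma^{+1},\Sigma^{-1}$ of the block such that:
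\begin{enumerate}
\item appending their signals gives inputs that are equivalent at the end of the block;
\item for each $\sigma=\pm1$, the function $\load(\Sigma^\sigma)+\sigma2^j\mathbf 1_s$ has modulus one at every site of the block.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=0$, use the only site and the empty marking. Assume the claim at level $j$, and fix one choice of $(s,\Sigma^{\pm1})$ for each block and past input. Consider a level-$(j+1)$ block.

For each word $(\sigma_1,\dots,\sigma_N)\in\{\pm1\}^N$, build a marking from left to right. At the $i$th level-$j$ block, apply the claim to the input built so far. This gives $s_i$ and $\Sigma_i^{\pm1}$. Use $\Sigma_i^{\sigma_i}$ inside that block, and give the block the mark $(s_i,\sigma_i)$. By property 2, the resulting load has modulus one at every site.

There are fewer than $2^N$ equivalence classes. Hence two different words lead to equivalent inputs at the end of the level-$(j+1)$ block. Let $i$ be the first position where they differ. Both words have the same $s_i$ and $\Sigma_i^{\pm1}$. Put $s:=s_i$.

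For $\sigma=\pm1$, start from the marking of the word that has $\sigma_i=-\sigma$. Replace $\Sigma_i^{-\sigma}$ by $\Sigma_i^{\sigma}$, keep every other mark, and call the result $\Sigma^\sigma$. The replacement does not change the class at the end of the $i$th block. Since the later signals are kept, it does not change the final class either. This proves property 1.

On the $i$th block, $\load(\Sigma^\sigma)=\load(\Sigma_i^\sigma)-\sigma2^j\mathbf 1_s$. Hence
\[
\load(\Sigma^\sigma)+\sigma2^{j+1}\mathbf 1_s
=\load(\Sigma_i^\sigma)+\sigma2^j\mathbf 1_s
\]
there, and the right side has modulus one. The loads at all other sites are unchanged. This proves property 2.
\end{proof}

\subsection{Bounds for Observers and Controllers}

We now realize the two markings by trajectories of the plant.

\begin{theorem}\longthmtitle{Arbitrary observers and controllers}\label{thm:lower}
For the plant \eqref{eq:hard}, every observer with memory less than $N$ has margin at least
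\[
\underline\rho:=2^J(1-13\cdot2^J\delta).
\]
No controller with memory less than $N$ is safe for $d<\underline\rho$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:double} to the level-$J$ block, with zero input before it. For each $\sigma=\pm1$, define
\[
\theta_J:=\gamma\sigma2^J\bar\chi_J\,a(s),\qquad
\theta_j:=\bar\chi_j\sum P\quad(j<J),
\]
where the sum is over the level-$j$ pulses of $\Sigma^\sigma$. We show that this is a response, and that suitable noise makes its measurement on $[0,T]$ equal to the signal of $\Sigma^\sigma$.

\emph{Disturbances.} The pulse \eqref{eq:pulse} vanishes for $t\ge b+T_j$ and has norm at most $\gamma2^je^{1+(t-b)/T_j}$. The right ends of the level-$j$ blocks are at least $2T_j$ apart. Hence, at every time,
\begin{equation}\label{eq:sum}
\sum\|P(t)\|\le\gamma2^j\frac{e^2}{1-e^{-2}}\le9\gamma2^j.
\end{equation}
The same estimates hold for $T_j\dot P$ and $T_j^2\ddot P$, up to an absolute factor. Since $2^J\le1/\delta$, condition \eqref{eq:admissible} holds for large $c_0$.

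\emph{The channels $y_j$, $j<J$.} For $t\ge T_j$, we have $\bar\chi_j=1$, so $v_j=0$ gives the required signal. For $t\le T_j$, the required signal is zero. Every block ends after $T_J\ge\Lambda^2T_j$, so the noise-free output on $[0,T_j]$ has norm at most $c\Lambda2^Je^{-\Lambda^2}\le1$. Admissible noise cancels it.

\emph{The channel $y_J$.} Fix $t\in[0,T]$. Expand $a(t)^\top\sum_j\theta_j(t)$ into the terms from the pulses and the term from $\theta_J$, whose site is $s$. By Lemma~\ref{lem:orbit} and \eqref{eq:sum}, the terms whose sites are at distance at least $\delta$ from $t$ contribute at most $10\gamma2^J\delta$ in modulus.

At most one site $s'$ is closer to $t$. For the terms with that site, all cutoff factors equal one, and each exponential is within $2\delta$ of one. There is at most one such term per level. Their signed weights add up to $\pm1$, by property 2 of Lemma~\ref{lem:double}. They share the factor $g(t-s')$, which has modulus at most one. They therefore contribute at most $\gamma(1+2\cdot2^J\delta)$. The total is at most $\gamma(1+12\cdot2^J\delta)=1$, so admissible noise gives $y_J=0$.

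\emph{Conclusion.} The two measurements are equivalent at $t_1:=T_J+L_J$ and vanish on $[t_1,T]$. The causal map thus has the same output in both cases on $[t_1,T]$. The time $t_2:=s+\tau$ lies in $[t_1+\Lambda-1,T]$, and $\zeta(t_2)=\sigma\gamma2^J$. An observer therefore errs by at least $\gamma2^J\ge\underline\rho$ in one of the two cases.

Suppose instead that the map is a safe controller and $d\le2^J$. Since $|\zeta|\le2^J$, the two values of $p(t_1)$ differ by at most $4\cdot2^J$. The inputs agree after $t_1$, so the two values of $p(t_2)$ differ by at most $4\cdot2^Je^{1-\Lambda}$. Safety at $t_2$ gives $d\ge2^J(\gamma-2e^{1-\Lambda})\ge\underline\rho$.
\end{proof}

Linear observers are already limited at $J=1$, for arbitrarily large margins. The following trace argument is in the spirit of lower bounds for the uniform approximation property of Banach spaces \cite{FJS}.

\begin{proposition}\longthmtitle{Linear observers}\label{prop:linear}
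Let $J=1$ and $\delta\le1/(4\kappa)$. For the plant \eqref{eq:hard}, every linear observer with margin at most $\kappa\rho^*$ has order at least $N/(4\kappa)$.
\end{proposition}

\begin{proof}
The margin is at most $2\kappa$. For each of the $N$ sites $s$, let the input $y^s$ equal $g(t-s)$ in the channel $y_J$ for $|t-s|<\delta$, and zero otherwise. Let $E_{s's}$ be the observer output at time $s'+\tau$ for this input. All these inputs end before $T_J+L_J$, and all these outputs are read afterward. Hence the order is at least $\operatorname{rank}E$.

Take $\theta_0=0$ and $\theta_1=\delta^{-1}\bar\chi_1\,a(s)$, which satisfy \eqref{eq:admissible}. By Lemma~\ref{lem:orbit}, admissible noise turns the measurement on $[0,T]$ into $\delta^{-1}y^s$. Since $\zeta(s+\tau)=\delta^{-1}$, we get $|E_{ss}-1|\le2\kappa\delta\le1/2$.

Every signed sum of the $y^s$ is admissible noise for $\xi=0$. Thus each row of $E$ has absolute sum at most $2\kappa$, and each eigenvalue has modulus at most $2\kappa$. It follows that $N/2\le\operatorname{tr}E\le2\kappa\operatorname{rank}E$.
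\end{proof}

\section{Memory--Margin Laws}

This section combines the upper and lower bounds into the two main results.

\begin{theorem}\longthmtitle{Memory in terms of the quality factor}\label{thm:main}
Let $J\ge1$ be an integer and $2^{J-1}<\kappa<2^J$. There is $c=c(\kappa)$ such that the following hold whenever $Q\ge c$ and $K\ge c\log Q$.
\begin{enumerate}
\item The worst-case memory satisfies
\[
\frac1c\Big(\frac{Q}{\log^2Q}\Big)^{1/J}
\le\sup_{\mathcal P(K,Q)}M_\kappa\le cK^7Q^{1/J}.
\]
\item The lower bound holds on a single-input plant with at most $c\log Q$ states and an HOCBF-observable constraint. On that plant, it also bounds the memory of every controller that is safe for $d=\kappa\rho^*$.
\item On some plant in $\mathcal P(K,Q)$, every linear observer with margin at most $\kappa\rho^*$ has order at least $Q/(c\log^2Q)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, choose $\delta\le2^{-J-5}$, depending only on $\kappa$, so that $\kappa(1+\delta)<\underline\rho$. Put $T:=\delta^2Q/12$. By Lemma~\ref{lem:plant}, the plant \eqref{eq:hard} lies in $\mathcal P(K,Q)$, has the stated structure, and satisfies $\kappa\rho^*<\underline\rho$. By Theorem~\ref{thm:lower}, the memory is at least $N$. By \eqref{eq:N}, $N\ge c^{-1}(Q/\log^2Q)^{1/J}$.

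For the last claim, build the plant with $J=1$, $\delta=\min\{1/64,1/(4\kappa)\}$, and $T=\delta^2Q/12$. Then apply Proposition~\ref{prop:linear}.
\end{proof}

If also $K=Q^{o(1)}$, the worst-case memory is $Q^{1/J+o(1)}$. Its exponent is constant between consecutive powers of two and drops across each of them. For $\kappa>2$, the plant in the last claim has a nonlinear observer with polynomially fewer bits than any linear observer has states.

\begin{theorem}\longthmtitle{Memory in terms of dimension}\label{thm:dimension}
There is an absolute constant $c$ such that the following hold for all $\kappa\ge4$. Every plant with at most $n$ states satisfying (A1) and (A2) obeys \eqref{eq:bank}. If $n\ge c(\kappa\log\kappa)^2$, then some such plant, with $K=n^2$, has
\[
M_\kappa\ge\exp\Big(\frac{n}{c(\kappa\log\kappa)^2}\Big).
\]
On that plant, the same lower bound holds for every controller that is safe for $d=\kappa\rho^*$.
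\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:bank}. For the lower bound, take $J=\lceil\log_2\kappa\rceil+1$ and $\delta=2^{-J-5}$. Then $\underline\rho\ge19\kappa/16>\kappa(1+\delta)$.

Set $\log T=n/(c_2\kappa^2\log\kappa)$, where the absolute constant $c_2$ makes the state count in Lemma~\ref{lem:plant} at most $n$. By the assumption on $n$, the ratio $(\log T)/J$ exceeds any prescribed absolute constant when $c$ is large. Moreover, $\log\Lambda\le c_3J+\log\log T$ for an absolute $c_3$. Hence $T\ge1/\delta$, $2\Lambda^2\le\sqrt T$, and
\[
N\ge\big\lfloor T^{1/(2J)}/2\big\rfloor\ge T^{1/(4J)}.
\]
The size parameter in Lemma~\ref{lem:plant} is at most an absolute multiple of $\kappa^2n$, and hence at most $n^2$. Theorem~\ref{thm:lower} gives the claim.
\end{proof}

For $K=n^2$, memory polynomial in $n$ therefore always achieves $\kappa=O(\sqrt n)$. In the worst case, it cannot achieve $\kappa=o(\sqrt n/\log^{3/2}n)$.

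\section{Conclusion}

For stable linear plants with bounded noise, the information needed for nearly optimal safety can far exceed the state dimension, even for one HOCBF-observable constraint. In the stated parameter range, a factor between $2^{J-1}$ and $2^J$ costs $Q^{1/J+o(1)}$ bits in the worst case. Superpolynomial growth in $K$ requires both a large quality factor and many states, and it does not occur for real modes. Our bounds do not settle the cases where $\kappa$ is exactly a power of two. They also leave open the computational cost of the updates, randomized observers, unstable plants, and input constraints.

\end{document}
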